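\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
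\newcommand{\dwc}{d_{\mathrm{wc}}}
\newcommand{\edec}{\varepsilon_{\s{dec}}^{\s{wc}}}
\newcommand{\eopt}{\varepsilon_{\s{opt}}^{\s{wc}}}
\newcommand{\eav}{\varepsilon_{\s{dec}}^{\s{av}}}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}

\begin{document}
\title{Approximate code distance can collapse under tensor products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a quantum code corrects $t$ errors exactly, so do two copies of it stored side by side. We ask whether this remains true in the error-set model of approximate quantum error correction, where $t$ errors means any channel whose Kraus operators are linear combinations of Pauli strings of weight at most $t$.

Under the worst-case fidelity criterion it does not. For every rate below one, all large $N$, and $\log_2N\le k\le c\sqrt N$, we construct an $N$-qubit code $Q$ with a single recovery map that corrects $\Omega(N)$ errors to accuracy $2^{-k}$. Yet there is a channel of weight $O(k)$ on $Q\otimes Q$ after which every recovery map has worst-case fidelity $2^{-\Omega(k)}$. A linear distance can thus become logarithmic. The order $k$ is optimal: for arbitrary qubit codes, the error of the tensor product against $w$ errors is at most $\sqrt2\cdot6^w$ times the sum of the universal decoding errors of the blocks, whatever their lengths. We also show that the guarantee given by the environment-leakage distance passes to tensor products without such a factor, as do average-case guarantees and, for two blocks, guarantees against noise on a fixed set of qubits. The construction turns the nonadditivity of minimum output entropy into a low-weight attack.
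\end{abstract}

\section{Introduction}

A quantum memory or computer holds many code blocks, whose logical states are entangled and whose noise may be correlated. Exact quantum error correction allows one to ignore this when designing a code. By the linearity of the Knill--Laflamme conditions \cite{KL}, if each of two codes corrects $t$ errors, then decoding them separately corrects any $t$ errors on the pair. The distance of a single block is therefore the relevant parameter for the whole system.

Approximate quantum error correction (AQEC) tolerates a small recovery error and obtains better codes in return \cite{LNCY,CGS,BGG,MTW}. Elimelech, Albert, and Barg \cite{EAB1} gave it a general adversarial formulation, in which an error set determines a family of controlled channels. For Pauli errors of weight at most $t$, this family consists of all channels with Kraus operators in the span of these errors, and it leads to a notion of approximate distance. Ma, Tan, and Wright \cite{MTW} use the same family in their analysis of Haar random codes. In \cite{EAB2} the theory was extended to universal recovery: a small environment-leakage distance yields one recovery map that serves every controlled channel on every input.

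These guarantees concern one block. Does a code with a universal recovery map for $t$ errors still correct $t$ errors when a second copy is placed next to it? The worst-case criterion allows the logical state to be entangled with a reference, but the noise does not touch the reference, whereas it does touch the second block. Still, one might expect a positive answer, since the second block is itself a good code and should conceal its contents from the noise. The closest result we know is due to Bergamaschi, Golowich, and Gunn \cite[Appendix~C]{BGG}, who prove a parallel composition property for their keyed codes using the local indistinguishability of an underlying stabilizer code. We are not aware of earlier work on the question for general approximate codes.

The goal of this work is to show that the answer is negative and to determine how much distance can be lost. For $\log_2N\le k\le c\sqrt N$, we construct $N$-qubit codes of any rate below one that correct $\Omega(N)$ errors with universal decoding error $2^{-k}$, while two copies fail against one channel of weight $O(k)$ (Theorem~\ref{th:collapse}). They fail even if the decoder knows the channel and acts on both blocks jointly. Conversely, two copies of any qubit code with these parameters correct $\Omega(k)$ errors (Theorem~\ref{th:general}). In this range, the distance guaranteed for the pair is therefore set by the logarithm of the inverse decoding error, although each block has linear distance.

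We also identify guarantees that survive. The bound of \cite{EAB2} in terms of the environment-leakage distance extends additively to any number of blocks (Theorem~\ref{th:zeta}), so this parameter certifies strictly more than universal recovery. Average-case guarantees compose as well, and two blocks remain protected against noise confined to a fixed or randomly chosen set of qubits (Proposition~\ref{prop:other}). The collapse thus depends on the linear span in the error-set model, which in exact error correction comes for free.

The construction encrypts part of the message with a key read from a few hidden positions. Noise of low weight can try all candidate keys at once, but this helps only if it can recognize the plaintext, as in Shannon's discussion of unicity distance \cite{Shannon}. We arrange that the plaintext of one block always has nearly maximal entropy, while the joint plaintext of two blocks need not. This is the nonadditivity of minimum output entropy found by Hayden and Winter \cite{HW} and Hastings \cite{Hastings}. We need the extensive form proved by Collins and Youn \cite{CY} for commuting operators in infinite dimensions; unbounded gaps in finite dimensions were obtained by Wang \cite{Wang}. We include a proof of the version we use, and claim no novelty for that phenomenon.

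Section~\ref{sec:model} recalls the model. Section~\ref{sec:positive} proves the recovery guarantees for several blocks, and Section~\ref{sec:collapse} constructs the codes whose distance collapses. Two random-matrix arguments are deferred to the appendices.

\section{Approximate correction of limited-weight errors}\label{sec:model}

All spaces are finite-dimensional, $\log$ is binary, and $[M]=\{0,\dots,M-1\}$. We write $\norm{\cdot}$ for vector and operator norms, $\norm{\cdot}_2$ for the Hilbert--Schmidt norm, and $\ket\Phi$ for the standard maximally entangled state. Identity factors are often omitted.

Let $\calM$ be a channel on a code $Q$, and let $\ket{\psi_\rho}$ purify a state $\rho$ on $Q$. Put $f(\rho)=\bra{\psi_\rho}\calM(\ket{\psi_\rho}\bra{\psi_\rho})\ket{\psi_\rho}^{1/2}$. In the normalization of \cite{EAB2}, the worst-case and average-case distances of $\calM$ from the identity are
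\[
\dwc(\calM)=\sqrt{1-\min_\rho f(\rho)},\qquad d_{\mathrm{ch}}(\calM)=\sqrt{1-f(I_Q/\dim Q)^2}.
\]

\subsection{The error-set model for Pauli errors}

Let $\calE$ be a set of Hermitian Pauli strings. A channel is \emph{$\calE$-controlled} if its Kraus operators lie in $\Span(\calE)$. The definition in \cite{EAB1} also asks that the matrix of expansion coefficients be a contraction. For Pauli strings this is automatic, because trace preservation makes the Hilbert--Schmidt norm of that matrix equal to one. Equivalently, the channel has a Stinespring isometry
\[
V=\sum_{F\in\calE}F\otimes\ket{v_F},\qquad\text{and then}\quad\sum_F\norm{v_F}^2=1 .
\]
We denote by $\calE_t$ the set of strings of weight at most $t$ on the qubits under consideration. We call $\calE_t$-controlled channels, and their isometries, \emph{weight-$t$}. On several blocks, $\calE_t$ refers to the total weight.

\begin{definition}[Decoding errors and approximate distance \cite{EAB1,EAB2}]
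For a code $Q$, let
\[
\eopt(\calE,Q)=\max_{\calN}\min_{\calR}\dwc(\calR\circ\calN|_{L(Q)}),\qquad
\edec(\calE,Q)=\min_{\calR}\max_{\calN}\dwc(\calR\circ\calN|_{L(Q)}),
\]
where $\calN$ ranges over $\calE$-controlled channels and $\calR$ over channels into the operators $L(Q)$ on $Q$. Replacing $\dwc$ by $d_{\mathrm{ch}}$ in the second expression defines $\eav(\calE,Q)$. The \emph{$\varepsilon$-distance} $\dist_\varepsilon(Q)$ is the largest $t$ with $\eopt(\calE_t,Q)\le\varepsilon$.
\end{definition}

Clearly $\eopt\le\edec$, and both are monotone in $\calE$. Our upper bounds concern $\edec$ and our lower bound concerns $\eopt$.

\begin{definition}[Environment-leakage distance \cite{EAB1}]
For $X\in L(Q)$ let $\widehat\calM(X)=\sum_{F,F'\in\calE}\tr(F'FX)\ket F\bra{F'}$. Then $\zeta(\calE,Q)=\inf_\lambda\|\widehat\calM-\tr(\cdot)\lambda\|_\diamond$, where $\lambda$ ranges over $|\calE|\times|\calE|$ matrices.
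\end{definition}

By \cite[Theorem~4]{EAB2}, $\edec(\calE,Q)\le\sqrt{\zeta(\calE,Q)}$. As in that work, we estimate fidelities through dilations, using the following standard fact.

\begin{lemma}\label{lem:dil}
Let the isometry $U:Q\to Q\otimes\calJ$ dilate a channel $\calM$.
\begin{enumerate}
\item[(i)] For every $\xi\in\calJ$ we have $\dwc(\calM)\le\norm{U-I\otimes\ket\xi}$. If $\norm\xi=1$, the right side can be divided by $\sqrt2$.
\item[(ii)] There is $\xi\in\calJ$ with $\norm\xi\le1$ and $\norm{U-I\otimes\ket\xi}\le\sqrt2\,\dwc(\calM)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The projection of $U\ket{\psi_\rho}$ on $\ket{\psi_\rho}\otimes\calJ$ has length $f(\rho)=\norm{\tr_Q(U\rho)}$. Hence the squared distance of $U\ket{\psi_\rho}$ from $\ket{\psi_\rho}\ket\xi$ is at least $1-f(\rho)^2\ge1-f(\rho)$, and at least $2-2f(\rho)$ if $\norm\xi=1$. This proves (i). The minimax theorem gives $\xi$ in the unit ball with $\operatorname{Re}\bra\xi\tr_Q(U\rho)\ge\min f$ for all $\rho$. Expanding $\norm{U\ket\psi-\ket\psi\ket\xi}^2$ proves (ii).
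\end{proof}

\section{Recovery on several code blocks}\label{sec:positive}

In this section $Q_j\subseteq\calH_j=(\C^2)^{\otimes N_j}$, $j=1,\dots,L$, are arbitrary codes, and $\iota_j:Q_j\to\calH_j$ are the inclusions. All our bounds are attained by decoding the blocks separately.

\subsection{A bound independent of the block lengths}

Expanding a weight-$w$ channel in Pauli strings and treating each string separately loses a power of $|\calE_w|$, which grows with the length. The next theorem removes this dependence.

\begin{theorem}\label{th:general}
For every $w\ge1$,
\[
\edec(\calE_w,Q_1\otimes\dots\otimes Q_L)\le\sqrt2\cdot6^w\sum_{j=1}^L\edec(\calE_w,Q_j).
\]
\end{theorem}

The proof compares a low-weight observable on entangled and separable states by depolarizing the qubits, a device familiar from the study of local Hamiltonians \cite{Lieb,BGKT}.

\begin{proof}
Write $\varepsilon_j=\edec(\calE_w,Q_j)$, and let $R_j:\calH_j\to Q_j\otimes\calJ_j$ dilate an optimal universal recovery map. For an operator $X$ whose input and output both contain $Q_j$, let $\calT_j(X)=I_{Q_j}\otimes\tr_{Q_j}(X)/\dim Q_j$. This is an average of unitary conjugations, so it does not increase the operator norm. Fix a weight-$w$ isometry $V$ on all blocks, put $\calH_{-j}=\bigotimes_{i\ne j}\calH_i$, and consider the operator
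\[
\Delta_j=R_jV\iota_j-\calT_j(R_jV\iota_j)
\]
with domain $Q_j\otimes\calH_{-j}$.

For a unit vector $\phi\in\calH_{-j}$, the map $V(I\otimes\ket\phi)$ is a weight-$w$ isometry on block $j$, with $\calH_{-j}$ counted as part of the environment. By Lemma~\ref{lem:dil}(ii), $R_jV(\iota_j\otimes\ket\phi)$ is within $\sqrt2\varepsilon_j$ of an operator fixed by $\calT_j$. Thus $\norm{\Delta_j(I\otimes\ket\phi)}\le2\sqrt2\varepsilon_j$, and so
\begin{equation}\label{eq:sep}
0\le\tr(\Delta_j^\dag\Delta_j\,\sigma)\le8\varepsilon_j^2\qquad\text{for every separable state $\sigma$ on }Q_j\otimes\calH_{-j}.
\end{equation}

Now let $\rho$ be any state on $Q_j\otimes\calH_{-j}$. Obtain $\rho_\lambda$ from it by applying $X\mapsto\lambda X+(1-\lambda)\tr(X)I/2$ to every qubit of $\calH_{-j}$. The Pauli expansion of $\Delta_j^\dag\Delta_j$ on $\calH_{-j}$ involves only strings of weight at most $2w$. Therefore $g(\lambda)=\tr(\Delta_j^\dag\Delta_j\rho_\lambda)$ is a polynomial of degree at most $2w$. For $|\lambda|\le1/3$ the qubit map is an entanglement-breaking channel, so \eqref{eq:sep} gives $|g(\lambda)-4\varepsilon_j^2|\le4\varepsilon_j^2$.

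A real polynomial of degree at most $2w$ that is bounded by one on $[-1,1]$ is at most $T_{2w}(3)$ at the point $3$, where $T_{2w}$ is the Chebyshev polynomial \cite{Rivlin}. Since $T_1(3)=3$ and $T_{w+1}(3)\le6T_w(3)$,
\[
g(1)\le4\varepsilon_j^2\bigl(1+T_{2w}(3)\bigr)=8\varepsilon_j^2\,T_w(3)^2\le2\cdot36^w\varepsilon_j^2 .
\]
Hence $\norm{\Delta_j}\le\sqrt2\cdot6^w\varepsilon_j$.

Finally, the decoded channel is dilated by $U=(\bigotimes_jR_j)V(\bigotimes_j\iota_j)$, and $U-\calT_j(U)=(\bigotimes_{i\ne j}R_i)\Delta_j(\bigotimes_{i\ne j}\iota_i)$. The operator $\calT_1\cdots\calT_L(U)$ has the form $I\otimes\ket\xi$. By Lemma~\ref{lem:dil}(i) and a telescoping sum, the decoding error is at most
\begin{equation}\label{eq:tele}
\norm{U-\calT_1\cdots\calT_L(U)}\le\sum_j\Bigl\|\Delta_j\bigotimes_{i\ne j}\iota_i\Bigr\|\le\sum_j\norm{\Delta_j}.
\end{equation}
This proves the theorem.
\end{proof}

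\subsection{Guarantees that compose}

Let $\calE_t^{\otimes L}$ be the set of strings of weight at most $t$ \emph{on each block}; it contains $\calE_t$. We show that the bound of \cite{EAB2}, which is the case $L=1$ below, adds up over the blocks. Like that bound, ours rests on the following result.

\begin{theorem*}[Continuity of Stinespring dilations \cite{KSW}]
Let $V:\calH\to\calH'\otimes\calJ$ and $V':\calH\to\calH'\otimes\calJ'$ dilate completely positive maps $\calM,\calM':L(\calH)\to L(\calH')$. There are isometries $J,J'$ from $\calJ,\calJ'$ into a common space such that $\norm{JV-J'V'}^2\le\norm{\calM-\calM'}_\diamond$.
\end{theorem*}

\begin{theorem}\label{th:zeta}
For every $t$,
\[
\edec(\calE_t^{\otimes L},Q_1\otimes\dots\otimes Q_L)\le\sum_{j=1}^L\sqrt{\zeta(\calE_t,Q_j)}.
\]
\end{theorem}
\begin{proof}
Fix $j$, and let $\zeta_j=\zeta(\calE_t,Q_j)$. Let $\lambda_j$ be the value of $\widehat\calM$ on the maximally mixed code state. The triangle inequality gives $\|\widehat\calM-\tr(\cdot)\lambda_j\|_\diamond\le2\zeta_j$.

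Let $\Omega_j\in\calH_j\otimes Q_j'$ purify that state, and put $\iota_j'\ket\psi=\ket\psi\ket{\Omega_j}$. Errors act on the factor $\calH_j$, so after $\iota_j'$ they hit a dummy block and miss $\psi$. The maps $\widehat\calM$ and $\tr(\cdot)\lambda_j$ are dilated by $\sum_F\ket F\otimes F\iota_j$ and $\sum_F\ket F\otimes F\iota_j'$. Apply the continuity theorem. After composing with a further isometry, we may assume that the common space is $Q_j\otimes\calJ_j$ with $\calJ_j\supseteq\calH_j\otimes Q_j'$, and that $J'$ is the inclusion. Then $R_j=J$ dilates a recovery map, and
\[
\Delta_F=R_jF\iota_j-F\iota_j'\qquad\text{satisfies}\qquad\Bigl\|\sum_{F\in\calE_t}\Delta_F^\dag\Delta_F\Bigr\|\le2\zeta_j .
\]

Let $V$ dilate an $\calE_t^{\otimes L}$-controlled channel. Expand it on block $j$ as $V=\sum_{F\in\calE_t}F\otimes v_F$, where the $v_F$ are now operators defined on $\calH_{-j}$. Since $VV^\dag$ is a projector,
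\[
\sum_Fv_Fv_F^\dag=2^{-N_j}\tr_{\calH_j}(VV^\dag)\preceq I .
\]
Writing $\sum_F\Delta_F\otimes v_F$ as the row $(I\otimes v_F)_F$ times the column $(\Delta_F\otimes I)_F$, we obtain $\|\sum_F\Delta_F\otimes v_F\|\le\sqrt{2\zeta_j}$.

Start from $(\bigotimes_jR_j)V(\bigotimes_j\iota_j)$ and, for $j=1,\dots,L$ in turn, replace $\iota_j$ by $\iota_j'$ and delete $R_j$. The change at step $j$ is $\sum_F\Delta_F\otimes v_F$ composed on both sides with isometries on the other blocks, so its norm is at most $\sqrt{2\zeta_j}$. The last operator is $I\otimes\ket\xi$ with the unit vector $\ket\xi=V\bigotimes_j\ket{\Omega_j}$. Lemma~\ref{lem:dil}(i) completes the proof.
\end{proof}

The factor $6^w$ also disappears if one weakens the fidelity criterion or restricts the noise.

\begin{prop}\label{prop:other}
\begin{enumerate}
\item[(i)] $\eav(\calE_t^{\otimes L},Q_1\otimes\dots\otimes Q_L)^2\le\sum_j\eav(\calE_t,Q_j)^2$.
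\item[(ii)] Let $L=2$ and $\varepsilon_j=\edec(\calE_t,Q_j)$. The product of optimal universal recovery maps has worst-case error at most $4\sqrt2(\varepsilon_1+\varepsilon_2)$ on every mixture of channels, each of which acts on a fixed set of at most $t$ qubits in each block.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let each block be maximally entangled with its own reference. This input is a product over the blocks, so after the others are traced out, block $j$ has undergone a weight-$t$ channel. Once decoded, it fails the test for its maximally entangled state with probability at most $\eav(\calE_t,Q_j)^2$. The $L$ tests commute, and the union bound applies.

(ii) Since $f(\rho)^2$ is affine in the channel, we may assume that $V$ acts on fixed sets $S_1,S_2$. Define $\Delta_1$ as in the proof of Theorem~\ref{th:general}. It acts only on $Q_1$ and $S_2$, has norm at most $2$, and satisfies \eqref{eq:sep}.

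Consider the weight-$t$ channel on block $2$ that moves the qubits $S_2$ to the environment and replaces them by zeros. By Lemma~\ref{lem:dil}(ii), its decoded isometry $U'$ is within $\sqrt2\varepsilon_2$ of some $I\otimes\ket\xi$, where the original qubits $S_2$ are a subsystem of the space containing $\xi$. For a unit vector $\psi\in Q_1\otimes Q_2$, the vectors $\iota_2\psi$ and $U'\psi$ have the same marginal on $Q_1S_2$, while that of $\psi\otimes\xi$ is a product. Thus
\[
\norm{\Delta_1\iota_2\psi}=\norm{\Delta_1U'\psi}\le\norm{\Delta_1(\psi\otimes\xi)}+2\sqrt2\varepsilon_2\le2\sqrt2(\varepsilon_1+\varepsilon_2).
\]
The same bound holds for $\Delta_2\iota_1$, and the first inequality in \eqref{eq:tele} finishes the proof.
\end{proof}

\section{Collapse of the approximate distance}\label{sec:collapse}

We now show that, in general, a loss exponential in the weight cannot be avoided.

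\begin{theorem}\label{th:collapse}
There is an absolute constant $C\in\mathbb N$, and for every $\theta\in(0,1)$ there are $\tau,c>0$, such that the following holds for all sufficiently large $N$. For every integer $k$ with $\log N\le k\le c\sqrt N$, there is a code $Q\subseteq(\C^2)^{\otimes N}$ with $\dim Q\ge2^{\theta N}$ such that
\[
\edec(\calE_{\lfloor\tau N\rfloor},Q)\le2^{-k}\qquad\text{and}\qquad\eopt(\calE_{Ck},Q\otimes Q)\ge1-3e^{-k/8}.
\]
\end{theorem}

Together with Theorem~\ref{th:general}, this determines the order of the guaranteed distance.

\begin{cor}\label{cor:tight}
Let $\theta,\tau,N,k$ be as in Theorem~\ref{th:collapse}. Among the $N$-qubit codes of rate at least $\theta$ with $\edec(\calE_{\lfloor\tau N\rfloor},Q)\le2^{-k}$,
\[
\lfloor k/3\rfloor-1\le\min_Q\dist_{1/2}(Q\otimes Q)\le Ck .
\]
\end{cor}
\begin{proof}
For $w=\lfloor k/3\rfloor-1\le\lfloor\tau N\rfloor$, Theorem~\ref{th:general} bounds the error of the pair by $2\sqrt2\cdot6^w2^{-k}<1/2$. The upper bound is Theorem~\ref{th:collapse}.
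\end{proof}

\noindent\emph{Proof overview.}
Almost all of the code is an exact code of linear distance. Two registers are left outside it: a data register of $O(k)$ qubits, and a pool of $\Theta(N)$ random bits. The data is encrypted by a Pauli string computed from $O(k)$ bits of the pool. Which bits are used is decided by a seed $h$, stored inside the exact code.

A low-weight Pauli string disturbs the relevant bits for very few seeds. This protects the data whenever its state is not too far from maximally mixed, and we precede the encryption by an isometry that enforces this for every logical input. For two blocks, however, a suitable entangled input makes the two data registers pass a test that a random state almost never passes. For each pair of seeds, decrypting and applying this test is a projector on $O(k)$ qubits. We make these projectors nearly orthogonal, and show that a single channel of weight $O(k)$ can then measure all of them. That channel learns both seeds and destroys the data.

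\subsection{Ingredients of the construction}

Fix the absolute constants $a=2^{18}$, $b=a+9$, and $m=2^{16b+3}$. Given $k$, put
\begin{equation}\label{eq:param}
r=2mk,\qquad D=m^r,\qquad d=4D^2,\qquad M=2^{bk}.
\end{equation}
Let $\s A=(\C^m)^{\otimes r}$ and $\s I=(\C^d)^{\otimes r}$. These registers consist of $O(k)$ and $O(k^2)$ qubits, respectively. The first lemma is the form of nonadditivity that we need. What matters is that $b$ exceeds $a$.

\begin{lemma}\label{lem:flat}
There are an isometry $W:\s I\to\s A\otimes\s I$ and a projector $\Pi$ on $\s A\otimes\s A$ such that:
\begin{enumerate}
\item[(i)] $\norm{\tr_{\s I}(W\rho W^\dag)}_2^2\le2^{ak}/D$ for every state $\rho$, and likewise for the complex conjugate $\overline W$;
\item[(ii)] $\norm{\Pi(W\otimes\overline W)\ket\Phi}^2\ge1-e^{-k/4}$;
\item[(iii)] both partial traces of $\Pi$ equal $\alpha DI$, where $\alpha\le M^{-16}$.
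\end{enumerate}
\end{lemma}

The second lemma gives rotated copies of $\Pi$ that stay nearly orthogonal under all Pauli strings. Conditions of this kind appear in tamper detection and Pauli manipulation detection \cite{BK,Berg}.

\begin{lemma}\label{lem:rot}
For all sufficiently large $k$, there are unitaries $u_h,u_h'$ on $\s A$, $h\in[M]$, with the following property. For $\bh=(h,h')\in[M]^2$ let $\Pi_\bh=(u_h\otimes u'_{h'})\Pi(u_h\otimes u'_{h'})^\dag$. Then
\[
\norm{\Pi_\bh F\,\Pi_\bg}\le M^{-3}\qquad\text{for all $\bh\ne\bg$ and all Pauli strings $F$ on }\s A\otimes\s A.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. The next one is the source of the attack. It says that nearly orthogonal low-weight tests can be completed to a low-weight channel, at a weight that does not depend on their number.

\begin{lemma}\label{lem:complete}
Let $P_1,\dots,P_q$ be projectors, each acting on at most $\ell$ qubits, with $\norm{P_iP_j}\le\gamma$ for $i\ne j$. Put $p=(1+(q-1)\gamma)^{-1}$. There are operators $B_\beta\in\Span(\calE_{2\ell})$ such that
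\[
p\sum_iP_i+\sum_\beta B_\beta^\dag B_\beta=I .
\]
\end{lemma}
\begin{proof}
For every vector $v$ we have $2\operatorname{Re}\langle P_iv,P_jv\rangle\le2\gamma\norm{P_iv}\norm{P_jv}\le\gamma(\norm{P_iv}^2+\norm{P_jv}^2)$. Hence
\[
Y_{ij}=\gamma(P_i+P_j)-P_iP_j-P_jP_i\succeq0 .
\]
This operator acts on at most $2\ell$ qubits, and so does its square root. With $\Sigma=\sum_iP_i$, we have $\sum_{i<j}Y_{ij}=\Sigma/p-\Sigma^2$. Therefore
\[
I-p\Sigma=(I-p\Sigma)^2+p^2\sum_{i<j}Y_{ij},
\]
and we take the operators $I-p\Sigma$ and $p\,Y_{ij}^{1/2}$, $i<j$.
\end{proof}

The last ingredient is the encryption. It samples and then hashes a public random string, as in bounded-storage cryptography \cite{Maurer,Vadhan}. For a fixed seed it is an entanglement-assisted stabilizer code \cite{BDH}. Let $\s B$ have $s$ qubits, and let $\s K,\s K'$ have $n$ qubits each. Index the Pauli strings on $\s B$ as $F_v$, $v\in\F_2^{2s}$, so that $F_uF_vF_u=(-1)^{[v,u]}F_v$ for the symplectic form $[\cdot,\cdot]$. For a map $\kappa_h:\F_2^n\to\F_2^{2s}$, define a unitary on $\s{BK}$ and an isometry $\s B\to\s{BKK'}$ by
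\begin{equation}\label{eq:pad}
\Lambda_h=\sum_{x\in\F_2^n}F_{\kappa_h(x)}\otimes\ket x\bra x,\qquad E_h=\Lambda_h\bigl(I_{\s B}\otimes\ket\Phi_{\s{KK'}}\bigr).
\end{equation}

\begin{lemma}\label{lem:pad}
Suppose that $s\ge2$, $n\ge16s$, $M\le2^s$, and $t\le n/64$. There are maps $\kappa_h$, $h\in[M]$, each depending on at most $16s$ coordinates, and isometries $R_h:\s{BKK'}\to\s B\otimes\calJ$, with the following property. For every weight-$t$ isometry $V$ on $\s{BK}$ there are vectors $\xi_h$ such that $\Delta_h=R_hVE_h-I_{\s B}\otimes\ket{\xi_h}$ satisfies
\[
\norm{\Delta_h}\le2\qquad\text{and}\qquad\frac1M\sum_h\norm{\Delta_h}_2^2\le\frac{2^sn}{M}.
\]
\end{lemma}
\begin{proof}
Choose independent uniform subsets $S_h\subseteq[n]$ of size $16s$. Call $z\in\F_2^n$ \emph{heavy for $h$} if it has at least $2s$ ones in $S_h$, and \emph{light} otherwise. A fixed $z$ of weight at most $t$ is heavy for $h$ with probability at most $\binom{16s}{2s}(t/n)^{2s}\le(e/8)^{2s}\le4^{-s}$. It is thus heavy for $n$ or more seeds with probability at most $(M4^{-s})^n\le2^{-sn}$. By a union bound over $z$, we can fix the sets so that every $z$ of weight at most $t$ is heavy for fewer than $n$ seeds.

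The Gilbert--Varshamov bound provides a binary linear code of length $16s$, dimension $2s$, and distance at least $4s$. Let $c_h:\F_2^{2s}\to\F_2^n$ be its linear encoder, with the codeword placed on $S_h$ and zeros elsewhere. Define $\kappa_h$ by requiring $[v,\kappa_h(x)]=c_h(v)\cdot x$ for all $v$. It depends only on the coordinates in $S_h$. From \eqref{eq:pad},
\begin{equation}\label{eq:KL}
E_h^\dag(F_v\otimes X^yZ^z)E_h=\delta_{y,0}\,2^{-n}\sum_x(-1)^{z\cdot x+c_h(v)\cdot x}F_v=\delta_{y,0}\,\delta_{z,c_h(v)}\,F_v .
\end{equation}

Call a Pauli string proportional to $F_v\otimes X^yZ^z$ heavy or light according to $z$. The product of two distinct light strings has $(v,y,z)\ne0$, and its $z$ has fewer than $4s$ ones in $S_h$. For such a product \eqref{eq:KL} vanishes, because $z=c_h(v)$ would force $v=0$ and $z=0$. The isometries $FE_h$ with $F$ light therefore have orthogonal ranges. We choose $R_h$ so that $R_hFE_h=I_{\s B}\otimes\ket F$ for all of them.

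Given $V=\sum_FF\otimes\ket{v_F}$, put $\ket{\xi_h}=\sum_{F\text{ light}}\ket F\ket{v_F}$. Then $\norm{\xi_h}\le1$, so $\norm{\Delta_h}\le2$. Moreover, $\Delta_h=R_h(\sum_{F\text{ heavy}}F\otimes\ket{v_F})E_h$ and $\tr_{\s K'}(E_hE_h^\dag)=2^{-n}I_{\s{BK}}$. Orthogonality of the Pauli strings gives
\[
\norm{\Delta_h}_2^2=2^s\sum_{F\text{ heavy for }h}\norm{v_F}^2 .
\]
Each $F\in\calE_t$ is heavy for fewer than $n$ seeds, so summing over $h$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:collapse}}

\noindent\textbf{Step 1: Defining the code.}
Use the parameters \eqref{eq:param}. Let $\s T$ be a target register of $k$ qubits and put $\s B=\s A\otimes\s T$, so that $s=(2m\log m+1)k$. Set $\nu=(1-\theta)/8$ and $n=\lfloor\nu N\rfloor$. Let $\s S$ consist of $\lceil\theta N\rceil$ qubits, which serve only to reach the required rate. Define the logical space $\s L$ and an auxiliary space $\s Y$ by
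\[
\s L=\C^2\otimes\s I\otimes\s T\otimes\s S,\qquad\s Y=\C^2\otimes\s I\otimes\s S .
\]
For $h\in[M]$ define an isometry $W_h:\s L\to\s B\otimes\s Y$ by
\[
W_h=\bigl(\ket0\bra0\otimes u_hW+\ket1\bra1\otimes u_h'\overline W\bigr)\otimes I_{\s{TS}} .
\]
The encoder first applies
\begin{equation}\label{eq:enc}
\ket\psi\longmapsto\frac1{\sqrt M}\sum_{h\in[M]}E_hW_h\ket\psi\otimes\ket h_{\s H}.
\end{equation}
It then leaves the $s+n$ qubits of $\s{BK}$ as they are, and encodes $\s{YK'H}$ with an exact code on the remaining $N_0=N-s-n$ qubits. Storing a seed inside a more robust code is a standard step in the construction of approximate codes \cite{CGS,BGG}.

We check that the parameters fit. Since $r\log d=O(k^2)$, we can choose $c$ so that $k\le c\sqrt N$ implies $16s\le n$ and $2+r\log d+bk\le\nu N$ for large $N$. Then $N_0\ge(1-2\nu)N$, and $\s{YK'H}$ has at most $(\theta+2\nu)N=(1-6\nu)N\le(1-4\nu)N_0$ qubits. By the quantum Gilbert--Varshamov bound \cite{CRSS}, stabilizer codes of any fixed rate below one can have distance linear in their length. So there is $\tau\in(0,\nu/128]$, depending only on $\theta$, such that the exact code can be chosen to correct $t=\lfloor\tau N\rfloor$ errors. The hypotheses of Lemma~\ref{lem:pad} now hold, and $n\le N\le2^k$. Let $Q$ be the image of the encoder, which we identify with $\s L$.

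\medskip\noindent\textbf{Step 2: Universal recovery of one block.}
Let $\sigma_h$ be the marginal of $W_h\ket\psi$ on $\s B$, for a unit vector $\psi\in\s L$. The control qubit belongs to $\s Y$, so $\tr_{\s T}\sigma_h$ is a convex combination of two states obeying Lemma~\ref{lem:flat}(i). Averaging over the Pauli strings on $\s T$ shows that $\sigma_h\preceq2^k(\tr_{\s T}\sigma_h)\otimes I_{\s T}$. Hence
\begin{equation}\label{eq:purity}
\norm{\sigma_h}_2^2\le2^k\norm{\tr_{\s T}\sigma_h}_2^2\le2^{(a+2)k-s}.
\end{equation}

The recovery map first decodes the exact code. Controlled on $h$, it then applies $R_h$, followed by an isometry $R_h':\s{BY}\to\s L\otimes\calJ'$ with $R_h'W_h=I_{\s L}\otimes\ket0$. It discards everything except $\s L$.

Consider a weight-$t$ isometry $\sum_{F,F'}F\otimes F'\otimes\ket{v_{F,F'}}$, where $F$ acts on $\s{BK}$ and $F'$ on the other $N_0$ qubits. Exact encoding and isometric decoding turn each $F'$ into $I_{\s{YK'H}}\otimes\ket{\chi_{F'}}$ for some vector $\chi_{F'}$. The noise is thereby replaced by
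\[
V=\sum_FF\otimes\sum_{F'}\ket{\chi_{F'}}\ket{v_{F,F'}},
\]
which has weight $t$ and acts on $\s{BK}$ alone. It is an isometry, since $I_{\s{YK'H}}\otimes V$ is a composition of isometries. By Lemma~\ref{lem:pad}, the decoded channel is dilated by
\[
U=\frac1{\sqrt M}\sum_hR_h'R_hVE_hW_h\otimes\ket h=I_{\s L}\otimes\ket\xi+\frac1{\sqrt M}\sum_hR_h'\Delta_hW_h\otimes\ket h,
\]
where $\ket\xi=M^{-1/2}\sum_h\ket0\ket{\xi_h}\ket h$. Using $\|\Delta_h^\dag\Delta_h\|_2\le2\norm{\Delta_h}_2$, the Cauchy--Schwarz inequality, and \eqref{eq:purity}, we obtain for every unit vector $\psi$
\[
\norm{U\ket\psi-\ket\psi\ket\xi}^2=\frac1M\sum_h\tr(\sigma_h\Delta_h^\dag\Delta_h)\le\frac2M\sum_h\norm{\sigma_h}_2\norm{\Delta_h}_2\le2\sqrt{\frac{2^{(a+2)k}n}{M}}\le2^{1-3k}\le4^{-k}.
\]
Lemma~\ref{lem:dil}(i) gives $\edec(\calE_t,Q)\le2^{-k}$.

\medskip\noindent\textbf{Step 3: A low-weight channel on two blocks.}
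Subscripts $1,2$ on registers now indicate the block. For $\bh=(h,h')$ let $\Lambda_\bh=\Lambda_h\otimes\Lambda_{h'}$, and define
\[
P_\bh=\Lambda_\bh\,\Pi_\bh\,\Lambda_\bh^\dag,
\]
where $\Pi_\bh$ acts on $\s A_1\s A_2$. Each $\Lambda_h$ acts on $\s B$ and $16s$ qubits of $\s K$, so $P_\bh$ is a projector on at most $34s$ qubits. All these projectors are block diagonal in the computational basis of $\s K_1\s K_2$, and each block of $P_\bh$ is a Pauli conjugate of $\Pi_\bh\otimes I_{\s T_1\s T_2}$. Lemma~\ref{lem:rot} therefore gives $\norm{P_\bh P_\bg}\le M^{-3}$ for $\bh\ne\bg$.

Apply Lemma~\ref{lem:complete} with $q=M^2$ and $\gamma=M^{-3}$, so that $p\ge1-1/M$. For each $\bh$ and each of the $4^k$ Pauli strings $F$ on $\s T_1$, put
\[
A_{\bh,F}=\sqrt p\;2^{-k}\,\Lambda_\bh(\Pi_\bh\otimes F)\Lambda_\bh^\dag .
\]
Then $\sum_{\bh,F}A_{\bh,F}^\dag A_{\bh,F}=p\sum_\bh P_\bh$. The operators $A_{\bh,F}$ and $B_\beta$ are thus the Kraus operators of a channel $\calN$, which is trace preserving on the whole physical space. Its weight is at most $68s=Ck$, where $C=68(2m\log m+1)$.

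\medskip\noindent\textbf{Step 4: Failure of every recovery map.}
Choose the following logical state $\psi$. The control qubits of the two blocks are $\ket0$ and $\ket1$. The registers $\s I_1\s I_2$ are in the state $\ket\Phi$, and $\s T_1$ is maximally entangled with a reference $\s R$. All other qubits are $\ket0$.

The channel $\calN$ does not touch the two exact codes, so we may absorb their encoders into the recovery map. By \eqref{eq:enc}, the input of $\calN$ is then
\[
\frac1M\sum_\bh\Lambda_\bh\bigl(\ket{\phi_\bh}\otimes\ket\Phi_{\s T_1\s R}\bigr)\otimes\ket\bh_{\s H_1\s H_2},
\]
where $\ket{\phi_\bh}$ is the product of $(u_hW\otimes u'_{h'}\overline W)\ket\Phi$ with a fixed unit vector on the remaining registers. Lemma~\ref{lem:flat}(ii) gives $\norm{\Pi_\bh\phi_\bh}^2\ge1-e^{-k/4}$.

Let $\Theta$ be the output of the dilation of $\calN$ whose environment records the label of the Kraus operator. Let $\Theta_0$ be its orthogonal projection on the subspace where this label has the form $(\bh,F)$, with $\bh$ equal to the content of $\s H_1\s H_2$:
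\[
\ket{\Theta_0}=\frac{\sqrt p}{2^kM}\sum_{\bh,F}\Lambda_\bh\bigl(\Pi_\bh\ket{\phi_\bh}\otimes F\ket\Phi_{\s T_1\s R}\bigr)\otimes\ket\bh_{\s H_1\s H_2}\otimes\ket{\bh,F}_{\s{env}} .
\]
We have $\norm{\Theta_0}^2\ge p(1-e^{-k/4})\ge1-2e^{-k/4}$, and hence $\norm{\Theta-\Theta_0}\le\sqrt2e^{-k/8}$.

Tracing out the environment of $\Theta_0$ averages over $F$, which makes $\s T_1\s R$ maximally mixed. Since $\Lambda_\bh$ does not act on $\s R$, the result has the form $\omega\otimes I_{\s R}/2^k$ with $\omega\succeq0$ and $\tr\omega\le1$. Any recovery map preserves this form, and such an operator has expectation at most $4^{-k}$ in $\psi$. Now dilate the recovery map and project on $\psi$. The triangle inequality bounds the fidelity by
\[
2^{-k}+\sqrt2e^{-k/8}\le3e^{-k/8}.
\]
As $\sqrt{1-f}\ge1-f$ on $[0,1]$, we conclude that $\eopt(\calE_{Ck},Q\otimes Q)\ge1-3e^{-k/8}$.\qed

\begin{remark}[The role of the linear span]
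Every Kraus operator of $\calN$ acts on at most $Ck$ qubits, with the single exception of $I-p\sum_\bh P_\bh$, which is a sum of such operators. By Proposition~\ref{prop:other}(ii), $\calN$ is not a mixture of channels acting on fixed sets of $\lfloor\tau N\rfloor$ qubits per block. Also, Theorem~\ref{th:zeta} shows that our codes have $\zeta(\calE_{Ck},Q)\ge1/4-o(1)$, although their universal decoding error tends to zero.
\end{remark}

\begin{remark}[Range of the parameters]
The constant $C$ is very large, and we have not tried to reduce it. The restriction $k\le c\sqrt N$ arises only because $\s I$ has order $k^2$ qubits. Theorem~\ref{th:general} has no such restriction, but we have not shown that it is tight for errors as small as $2^{-\Omega(N)}$.
\end{remark}

\appendix
\section*{Appendices}

\section{Technicalities and auxiliary results}

A \emph{Ginibre matrix} of order $d$ is a $d\times d$ matrix of independent circularly symmetric complex Gaussian entries of variance $1/d$. We use the following standard facts \cite{Vershynin}. The unit sphere of $\mathbb R^q$ has an $\eta$-net of size at most $(1+2/\eta)^q$. The maximum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. A real standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$.

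\begin{lemma}\label{lem:moment}
A Ginibre matrix $G$ of order $d$ satisfies $\E\tr(G^\dag G)^d\le32^d$.
\end{lemma}
\begin{proof}
Separating real and imaginary parts gives $\E\norm G\le2\sqrt2<3$. Gaussian concentration gives $\Pr\{\norm G>3+u\}\le e^{-du^2}$, so $\E(\norm G-3)_+^{2d}\le d!/d^d\le1$. By Minkowski's inequality $\E\norm G^{2d}\le4^{2d}$, and $d\,16^d\le32^d$.
\end{proof}

\begin{lemma}\label{lem:network}
Consider a full contraction of tensors in which each index is shared by two different tensors. Its absolute value is at most the product of their Hilbert--Schmidt norms.
\end{lemma}
\begin{proof}
Absorb the tensors one at a time, contracting all indices that the new tensor shares with those already absorbed. Each step is a matrix product, and $\norm{XY}_2\le\norm X_2\norm Y_2$.
\end{proof}

\begin{lemma}[Matrix Gaussian series {\cite[Theorem~4.1.1]{Tropp}}]\label{lem:tropp}
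Let $Z$ be a linear combination of fixed $q\times q$ complex matrices with independent real standard Gaussian coefficients. Then $\E\norm Z\le\sqrt{2v\ln(2q)}$, where $v=\max\{\norm{\E ZZ^\dag},\norm{\E Z^\dag Z}\}$.
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:flat}}

Part (i) follows the scheme of Collins and Youn \cite{CY}. Their Haagerup inequality for products of free groups is replaced by a Gaussian moment comparison in the manner of \cite{Buchholz,Pisier}. Part (ii) uses the conjugate-channel argument of \cite{HW}.

Take independent Ginibre matrices $G_{j,x}$ of order $d$, for $j\in[r]$ and $x\in[m]$. Put $G_j=\sum_x\ket x\otimes G_{j,x}:\C^d\to\C^m\otimes\C^d$.

\medskip\noindent\textbf{Step 1: A norm inequality.}
For nonempty $J\subseteq[r]$, let $\mathcal X_J$ be the real space of Hermitian operators on $(\C^m)^{\otimes J}$ whose partial trace over each single factor vanishes. For $X\in\mathcal X_J$ define the Hermitian operator
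\[
Y(X)=\sum_{x,y\in[m]^J}X_{x,y}\bigotimes_{j\in J}G_{j,x_j}^\dag G_{j,y_j}.
\]
For one value of $j$ and labels $x^1,y^1,\dots,x^d,y^d\in[m]$, Wick's formula reads
\[
\E\tr\bigl(G_{j,x^1}^\dag G_{j,y^1}\cdots G_{j,x^d}^\dag G_{j,y^d}\bigr)=\sum_{\pi\in\mathfrak S_d}\omega(\pi)\prod_{i=1}^d\delta\bigl(y^i,x^{\pi(i)}\bigr),
\]
with weights $\omega(\pi)\ge0$ that do not depend on the labels. Taking all labels equal and using Lemma~\ref{lem:moment} shows that $\sum_\pi\omega(\pi)\le32^d$. By independence over $j$,
\[
\E\tr Y(X)^d=\sum_{(\pi_j)_{j\in J}}\ \prod_{j\in J}\omega(\pi_j)\ \Biggl[\ \sum_{x^1,y^1,\dots,x^d,y^d\in[m]^J}\ \prod_{i=1}^dX_{x^i,y^i}\prod_{i,j}\delta\bigl(y^i_j,x_j^{\pi_j(i)}\bigr)\Biggr].
\]
If some $\pi_j$ has a fixed point, the bracket contains a partial trace of $X$ and vanishes. Otherwise Lemma~\ref{lem:network} bounds it by $\norm X_2^d$. Since $d$ is even, Markov's inequality gives, for $\norm X_2=1$,
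\[
\Pr\{\norm{Y(X)}>64^{|J|}\}\le(32/64)^{d|J|}\le2^{-d}.
\]
The unit sphere of $\mathcal X_J$ has a $1/2$-net of size at most $5^{D^2}$, and $2^r5^{D^2}2^{-d}<1/2$ because $d=4D^2$. With probability greater than $1/2$, therefore,
\begin{equation}\label{eq:haag}
\norm{Y(X)}\le128^{|J|}\norm X_2\qquad\text{for all nonempty $J$ and all }X\in\mathcal X_J .
\end{equation}

\noindent\textbf{Step 2: Normalization.}
For a unit vector $v$, the variable $d\norm{G_jv}^2$ is a sum of $md$ independent exponential variables of mean one. The Chernoff bound gives $\Pr\{|\norm{G_jv}^2-m|>m/4\}\le2e^{-md/50}$. Using a $1/4$-net of size $9^{2d}$, we find that $\|G_j^\dag G_j-mI\|\le m/2$ for all $j$, except with probability at most $2r\,81^de^{-md/50}<1/2$. Fix a realization for which both this and \eqref{eq:haag} hold. Define isometries
\[
W^{(j)}=G_j(G_j^\dag G_j)^{-1/2},\qquad W=\bigotimes_{j\in[r]}W^{(j)}.
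\]
In $W^\dag(X\otimes I)W$ the factors outside $J$ contribute the identity, and $G_j^\dag G_j\succeq(m/2)I$ for the others. Thus
\begin{equation}\label{eq:WXW}
\norm{W^\dag(X\otimes I)W}\le(256/m)^{|J|}\norm X_2\qquad(X\in\mathcal X_J).
\end{equation}

\noindent\textbf{Step 3: Purity of the output.}
The Hermitian operators on $\s A$ form the orthogonal direct sum of the spaces $\mathcal X_J\otimes I$, where $J=\emptyset$ contributes the multiples of the identity. We have $\norm{X\otimes I}_2^2=m^{r-|J|}\norm X_2^2$. By \eqref{eq:WXW}, the component of $\sigma=\tr_{\s I}(W\rho W^\dag)$ in $\mathcal X_J\otimes I$ has squared norm at most $(256/m)^{2|J|}m^{|J|-r}$, and this also holds for $J=\emptyset$. Summing over $J$,
\[
D\norm\sigma_2^2\le(1+2^{16}/m)^{2mk}\le\exp(2^{17}k)\le2^{ak}.
\]
Complex conjugation gives the same bound for $\overline W$. This proves (i).

\medskip\noindent\textbf{Step 4: The test.}
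On each of the $r$ pairs $\C^m\otimes\C^m$ in $\s A\otimes\s A$, test for the state $\ket\Phi$. Let $\Pi$ project on the event that at least $k$ of these tests succeed.

The vector $(W^{(j)}\otimes\overline{W^{(j)}})\ket\Phi$ has inner product $\tr(W^{(j)\dag}W^{(j)})/(d\sqrt m)=1/\sqrt m$ with the maximally entangled state of two copies of $\C^m\otimes\C^d$. On $(W\otimes\overline W)\ket\Phi$, the tests therefore succeed independently, each with probability at least $1/m$. The expected number of successes is at least $2k$, and the Chernoff bound gives (ii).

Both partial traces of each elementary test and of its complement are multiples of the identity, so the same is true of $\Pi$. Finally,
\[
\alpha=\frac{\tr\Pi}{D^2}=\Pr\{\operatorname{Bin}(r,m^{-2})\ge k\}\le\binom rkm^{-2k}\le(2e/m)^k\le M^{-16},
\]
which proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:rot}}

Choose the $2M$ unitaries independently from the Haar measure. Fix $\bh=(h,h')\ne\bg=(g,g')$, and assume $h\ne g$; the case $h'\ne g'$ is symmetric. Condition on all unitaries except $u_h$. Put $\Pi'=(I\otimes u'_{h'})\Pi(I\otimes u'_{h'})^\dag$, and for an operator $X$ on $\s A$ let
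\[
Z(X)=\bigoplus_F\Pi'(X\otimes I)\,F\Pi_\bg F,
\]
where $F$ runs over the $D^4$ Pauli strings on $\s A\otimes\s A$. This is a matrix of order $D^6$, linear in $X$, and $\max_F\norm{\Pi_\bh F\Pi_\bg}=\|Z(u_h^\dag)\|$.

Let $G$ be a Ginibre matrix of order $D$. For any $Y$ on $\s A\otimes\s A$ we have $\E(G\otimes I)Y(G^\dag\otimes I)=I\otimes\tr_1(Y)/D$, and the same holds with $G$ and $G^\dag$ interchanged. The projectors $\Pi'$ and $F\Pi_\bg F$ are conjugates of $\Pi$ by product unitaries, so they satisfy Lemma~\ref{lem:flat}(iii). Hence $\E Z(G)Z(G)^\dag$ and $\E Z(G)^\dag Z(G)$ have norm at most $\alpha$. Lemma~\ref{lem:tropp} gives $\E\norm{Z(G)}\le\sqrt{2\alpha\ln(2D^6)}$.

In the polar decomposition $G=u|G|$, the unitary $u$ is Haar distributed and independent of $|G|$, and $\E|G|=\mu I$. Since $\E\tr|G|^2=D$ and $\E\tr|G|^4=2D$, H\"older's inequality gives $\mu\ge1/\sqrt2$. Jensen's inequality, applied conditionally on $u$, now yields
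\[
\E\max_F\norm{\Pi_\bh F\Pi_\bg}\le\sqrt2\,\E\norm{Z(G)}\le2M^{-8}\sqrt{\ln(2D^6)}\le M^{-7}
\]
for large $k$, because $\ln D=O(k)$. Summing over the fewer than $M^4$ pairs $\bh\ne\bg$, we see that some choice of the unitaries makes every term at most $M^{-3}$.\qed

\end{document}
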